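\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Ob}{\bar{\Omega}_0}
\newcommand{\Gw}{\Gamma_0^w}
\newcommand{\So}{\mathbf{S}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator*{\osc}{osc}

\title{Global Exact Controllability of Positive Wall Shear Stress\\ for Stokes Flow in Symmetric Plane Channels}
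\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the nonlinear operator which assigns to an infinite, mirror-symmetric plane channel the wall shear stress of its Stokes flow with given flux. The wall is parametrized conformally. We prove that every uniformly positive profile with bounded $C^{1,\alpha}$-norm is attained by exactly one uniformly regular channel, and that the inverse operator is locally Lipschitz continuous. No smallness condition is needed. Existence also holds if the target is given as a function of arc length or of position. The proof reduces the design problem to a linear one. A reflection across the wall, built from velocity and vorticity, then shows that the resulting channel never overlaps itself.
\end{abstract}

\section{Introduction}
We ask which wall shear stress profiles can be produced by shaping the walls of a plane channel which carries a Stokes flow. For infinite symmetric channels and flows without separation we give a complete answer: every uniformly positive profile with bounded $C^{1,\alpha}$-norm is attained exactly, however strongly it varies. In the conformal parametrization of the wall, the shape operator is a bijection onto these profiles, and its inverse is found by solving a single linear problem. We also obtain existence when the profile is prescribed along the unknown wall itself, as a function of arc length or position.

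The question was raised by Leith\"auser, Pinnau and Fe{\ss}ler \cite{LPF17}. It comes from the design of polymer distributors, where the wall shear stress is adjusted in order to shorten the residence time of the polymer \cite{LPF18}. The result of \cite{LPF17} concerns the linearization at a shape with nonvanishing wall shear stress: its image is dense up to a finite dimensional subspace. From this and from numerical experience the authors expect the reachable set of the nonlinear operator to be large. We prove this in a setting which differs from theirs. They deform a bounded domain in the normal direction and fix the in- and outflow data. Here the channel is symmetric, in- and outflow lie at infinity, and only the flux is fixed.

Control by the shape of the domain was studied for a linearized Laplace problem in \cite{CZ03}. Global results are known for potential flow, where conformal maps are a classical tool of inverse design \cite{Lig45} and the image of the shape operator is characterized in \cite{LF12}. For Stokes flow, conformal maps have been used to solve the direct problem \cite{VR97} and for numerical shape optimization \cite{LFP10}. The closest exact inverse result that we know is due to Richardson \cite{Ric95}. He determines the plane profile whose surface vorticity has constant modulus, which is the condition for least drag \cite{Pir73}. We know of no earlier existence theorem for general Stokes targets without a smallness condition.

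Our proof has two steps. The vorticity $\omega$ is harmonic, so in conformal coordinates it is determined by the target. What remains is a linear equation for the conformal map $z$ and the complex velocity $U$. The main difficulty is to show that $z$ is injective. For this we continue $z$ across the wall by means of
\[
 R = z + \frac{2iU}{\omega}.
\]
The two components of the continued map solve one scalar elliptic equation of second order. Thus a maximum principle is available, although the original problem is of fourth order. The idea of proving univalence by an explicit extension goes back to Ahlfors and Weill \cite{AW62}. The level set argument which we apply to the extension is that of Rad\'o and Kneser (see \cite{Dur04, AN01}). A related problem of local univalence, the absence of zeros of weighted Bergman kernels, is treated for positive weights in \cite{HP04}. Our weight $\omega$ changes sign, and we need global univalence. The fixed point approach to targets which depend on position follows the idea of Beurling \cite{Beu53} for the Laplace equation.

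Section \ref{sec:setup} defines the admissible channels. Section \ref{sec:ref} treats targets on the reference wall: we derive the linear problem, construct the reflection, solve the problem and show injectivity. Section \ref{sec:phys} treats targets on the physical wall, and a conclusion follows. The standard tools which we use are stated in Appendix \ref{sec:app}. The main results are Theorem \ref{thm:main} and Theorem \ref{thm:phys}.

\section{Geometric Setup}
\label{sec:setup}
We identify $\R^2$ with $\C$ and write $\zeta = \xi + i\eta$, $\partial = \frac12(\partial_\xi - i\partial_\eta)$ and $\bar\partial = \frac12(\partial_\xi + i\partial_\eta)$. The reference channel, its upper half and its upper wall are
\[
 \Omega_0 = \{|\eta| < 1\}, \qquad \Omega_0^+ = \{0 < \eta < 1\}, \qquad \Gw = \{\eta = 1\}.
\]
The whole boundary is $\Gamma_0 = \partial\Omega_0$. A function $f$ on $\Ob$ is called \emph{symmetric} if $f(\bar\zeta) = \overline{f(\zeta)}$. For real functions on $\Ob$, \emph{even} and \emph{odd} refer to $\eta$.

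Throughout we fix an integer $k \geq 1$, an exponent $0 < \alpha < 1$ and a flux $Q > 0$. The space $C_b^1$ consists of the bounded $C^1$ functions with bounded gradient. The space $C_b^{k,\alpha}$ consists of the functions with finite global H\"older norm $\norm{\cdot}_{k,\alpha}$.

\begin{definition}[Admissible Channels]
\label{def:channels}
The set $\D^k$ consists of all injective symmetric maps $z \in C^1(\Ob, \C)$ which are holomorphic in $\Omega_0$ and satisfy
\[
 z' \in C_b^{k,\alpha}(\Ob), \qquad \inf_{\Ob} |z'| > 0, \qquad z(0) = 0, \qquad z'(0) > 0.
\]
The channel described by $z$ is $\Omega_z = z(\Omega_0)$.
\end{definition}

By uniqueness of the Riemann map, $\Omega_z$ determines $z$. The walls need not be graphs, and no periodicity or limit at infinity is assumed. The sets of targets are
\[
 \Pos^k = \{\sigma \in C_b^{k,\alpha}(\R);\ \inf \sigma > 0\}, \qquad
 \Pos^k(m,M) = \{\sigma \in \Pos^k;\ \sigma \geq m,\ \norm{\sigma}_{k,\alpha} \leq M\},
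\]
where $0 < m \leq M$. We will use the following weighted inequality twice.

\begin{lemma}
\label{lem:weight}
Let $U \in C_b^1(\Ob, \C)$ vanish on $\Gamma_0$, and let $\chi = \sech(\varepsilon(\xi - t))$ with $0 < \varepsilon \leq 1$ and $t \in \R$. Then $\norm{\chi U}_{L^2} \leq 4 \norm{\chi\, \partial U}_{L^2}$.
\end{lemma}
\begin{proof}
For $f \in H^1_0(\Omega_0, \C)$, integration by parts gives $\norm{\nabla f}_{L^2} = 2\norm{\partial f}_{L^2}$. By the Poincar\'e inequality and $|\nabla\chi| \leq \chi$,
\[
 \tfrac{\pi}{2} \norm{\chi U}_{L^2} \leq 2 \norm{\partial(\chi U)}_{L^2} \leq 2 \norm{\chi\, \partial U}_{L^2} + \norm{\chi U}_{L^2}. \qedhere
\]
\end{proof}

\section{Targets on the Reference Wall}
\label{sec:ref}

\subsection{Definition of the Shape Operator and Problem Statement}
Let $z \in \D^k$. A Stokes flow in $\Omega_z$ is a field $u = u_1 + iu_2 \in C_b^1(\bar\Omega_z, \C)$ with flux $Q$ and
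\[
 -\Delta u + \nabla p = 0, \quad \Div u = 0 \quad \mbox{in $\Omega_z$}, \qquad u = 0 \quad \mbox{on $\partial\Omega_z$}.
\]
The first equation holds for some pressure $p$ if and only if $\curl u$ is harmonic. Put $U = u \circ z$ and $\omega = (\curl u) \circ z$. Since $2\partial u = \Div u + i \curl u$, the problem is equivalent to finding $U \in C_b^1(\Ob, \C)$ and a real harmonic function $\omega$ with
\begin{align}
\label{eq:flow}
\begin{aligned}
 2\partial U &= i\omega z' \qquad &&\mbox{in $\Omega_0$} \\
 U &= 0 \qquad &&\mbox{on $\Gamma_0$}
\end{aligned}
\end{align}
and $q(z,U) = Q$. Here
\[
 q(z,U) := \int_{-1}^1 \Re(\bar U z')(\xi + i\eta) \,d\eta
\]
is the integral of $\Im(\bar U\,dz)$ over a cross section. It does not depend on $\xi$, because \eqref{eq:flow} gives
\begin{align}
\label{eq:form}
 d(\bar U \,dz) = 2i\, \overline{\partial U}\, z' \,d\xi \wedge d\eta = \omega |z'|^2 \,d\xi \wedge d\eta,
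\end{align}
which is real. By Lemma \ref{lem:direct} below there is at most one such flow.

Let $\D^k_+$ be the set of all $z \in \D^k$ which carry a Stokes flow with $\omega(\cdot + i) \in \Pos^k$. We define the shape operator by
\begin{align*}
 \So: \D^k_+ &\rightarrow \Pos^k \\
 z &\mapsto \omega(\cdot + i).
\end{align*}

\begin{remark}
As in \cite{LPF17}, $\So(z)$ is the wall shear stress pulled back to the reference wall, and $\D^k_+$ contains the channels in which it stays away from zero. We do not need an existence theory for the direct problem, because each channel will be constructed together with its flow.
\end{remark}

The rest of this section proves the following result.

\begin{theorem}
\label{thm:main}
The operator $\So: \D^k_+ \rightarrow \Pos^k$ is a bijection. Moreover, if $\sigma_j \in \Pos^k(m,M)$ and $z_j = \So^{-1}(\sigma_j)$ for $j = 1,2$, then
\[
 \norm{z_1' - z_2'}_{k,\alpha} \leq C \norm{\sigma_1 - \sigma_2}_{k,\alpha},
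\]
where $C$ depends only on $k$, $\alpha$, $Q$, $m$ and $M$.
\end{theorem}

\subsection{Reduction to a Linear Problem}
First we check that $\So$ is well-defined.

\begin{lemma}
\label{lem:direct}
For $z \in \D^k$ there is at most one Stokes flow with flux $Q$. For this flow $U$ is symmetric and $\omega$ is odd.
\end{lemma}
\begin{proof}
Let $(U, \omega)$ be the difference of two flows. Its flux is zero, so $\Im(\bar U\,dz) = d\psi$ with $\psi = 0$ and $\nabla\psi = 0$ on $\Gamma_0$. Furthermore, $|\nabla\psi| = |Uz'|$ and $\Delta\psi = -\omega|z'|^2$. Let $\chi = \sech(\varepsilon\xi)$. Lemma \ref{lem:weight} and the Poincar\'e inequality give
\[
 \norm{\chi\psi}_{L^2} + \norm{\chi\nabla\psi}_{L^2} \leq C\norm{\chi\omega}_{L^2}
\]
with $C$ independent of $\varepsilon$. Since $\chi^2\psi \in W^{2,1}_0(\Omega_0)$ and $\omega$ is bounded and harmonic, $\int \omega\,\Delta(\chi^2\psi) = 0$. Hence
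\[
 \norm{\chi\omega z'}_{L^2}^2 = \int_{\Omega_0} \omega \big(2\nabla\chi^2 \cdot \nabla\psi + \psi\,\Delta\chi^2\big) \leq C\varepsilon \norm{\chi\omega}_{L^2}^2.
\]
For small $\varepsilon$ this forces $\omega = 0$, and then $U = 0$. The symmetry follows because $(\overline{U(\bar\zeta)}, -\omega(\bar\zeta))$ is a flow whenever $(U, \omega)$ is one.
\end{proof}

From now on, for $\sigma \in \Pos^k$ we let $\omega$ be the bounded harmonic function on $\Omega_0$ with $\omega(\xi \pm i) = \pm\sigma(\xi)$. It is odd, and Theorem \ref{thm:laplace} gives
\begin{align}
\label{eq:omega}
 \norm{\omega}_{k,\alpha} \leq C\norm{\sigma}_{k,\alpha}, \qquad \eta \inf\sigma \leq \omega \leq \eta \sup\sigma \quad \mbox{in $\Omega_0^+$}.
\end{align}
If $\So(z) = \sigma$, this function is the pulled-back vorticity. It is therefore known before the channel is known, and \eqref{eq:flow} becomes linear in the pair $(z,U)$.

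\begin{definition}[Linear Design Problem]
For $\sigma \in \Pos^k$ let $\Nul(\sigma)$ be the real vector space of all pairs of symmetric functions $z \in C^1(\Ob, \C)$ and $U \in C_b^1(\Ob, \C)$ such that $z$ is holomorphic, $z'$ is bounded, $z(0) = 0$ and \eqref{eq:flow} holds. We write $z = X + iY$.
\end{definition}

Here $z$ need not be injective, and $z'$ may have zeros. For $t \in \R$ the \emph{translate} $(z(\cdot + t) - z(t), U(\cdot + t))$ lies in $\Nul(\sigma(\cdot + t))$ and has the same flux. The flux controls every solution:

\begin{lemma}
\label{lem:flux}
Let $(z,U) \in \Nul(\sigma)$ and $t \in \R$. Then
\[
 \int_{\Omega_0} \sech^2(\xi - t) \big(|z'|^2 + |U|^2\big) \leq C\, q(z,U),
\]
where $C$ depends only on positive lower and upper bounds for $\sigma$. In particular, $q(z,U) > 0$ unless $(z,U) = 0$.
\end{lemma}
\begin{proof}
Let $h = \tanh(\zeta - t)$, which tends to $\pm1$ as $\xi \to \pm\infty$. By \eqref{eq:form} we have $d(h\bar U\,dz) = h\omega|z'|^2\,d\xi \wedge d\eta$. We integrate over $|\xi| < N$, take imaginary parts and let $N \to \infty$. This gives
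\[
 \int_{\Omega_0} \omega\, (\Im h)\, |z'|^2 = 2q(z,U), \qquad \Im h = \frac{\sin 2\eta}{\cosh 2(\xi - t) + \cos 2\eta}.
\]
By \eqref{eq:omega}, $\omega \Im h \geq c\,\eta^2 \sech^2(\xi - t)$. This yields the bound for $z'$ on $|\eta| \geq \frac12$.

Now let $|\Im\zeta_0| \leq \frac12$ and let $D$ be the disc of radius $\frac12$ around $\zeta_0$. The function $|z'|^{1/2}$ is subharmonic. H\"older's inequality and the above identity with $t = \Re\zeta_0$ give
\[
 |z'(\zeta_0)|^2 \leq C \Big(\int_D |z'|^{1/2}\Big)^4 \leq C \Big(\int_D |\eta|^{-2/3}\Big)^3 \int_D \eta^2|z'|^2 \leq C\, q(z,U).
\]
This completes the bound for $z'$. The bound for $U$ follows from Lemma \ref{lem:weight} and \eqref{eq:flow}.
\end{proof}

\subsection{Reflection Across the Wall}
For $(z,U) \in \Nul(\sigma)$ we define
\[
 Z := \omega z + 2iU \quad \mbox{on $\Ob$}, \qquad R := \frac{Z}{\omega} = z + \frac{2iU}{\omega} \quad \mbox{for $0 < \eta \leq 1$}.
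\]
Let $\Pi = \{0 < \eta < 2\}$, and let $f^*(\xi + i\eta) = f(\xi + i(2 - \eta))$ denote the reflection of a function in $\Gw$. On $\Pi$ we put
\begin{align}
\label{eq:v}
 v = v_1 + iv_2 := \begin{cases} z, & \eta \leq 1 \\ R^*, & \eta > 1 \end{cases}
 \qquad\mbox{and}\qquad
 b := \begin{cases} 0, & \eta \leq 1 \\ 2\nabla\log\omega^*, & \eta > 1. \end{cases}
\end{align}
The real vector field $b$ is locally bounded in $\Pi$.

\begin{lemma}
\label{lem:reflect}
The function $Z$ is harmonic in $\Omega_0$, and
\begin{align}
\label{eq:R}
 \Div(\omega^2\nabla R) = 0 \quad \mbox{in $\Omega_0^+$}, \qquad R = z, \quad \partial_\eta R = -\partial_\eta z \quad \mbox{on $\Gw$}.
\end{align}
Furthermore, $v \in W^{2,r}_{loc}(\Pi)$ for all $r < \infty$, and
\begin{align}
\label{eq:scalar}
 \Delta v + b \cdot \nabla v = 0 \qquad \mbox{in $\Pi$}.
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:flow}, $\partial Z = z\,\partial\omega$. This is holomorphic, so $Z$ is harmonic and $\Div(\omega^2\nabla R) = \omega\Delta Z - Z\Delta\omega = 0$. On $\Gw$ we have $U = \partial_\xi U = 0$, and \eqref{eq:flow} reads $\partial_\eta U = i\omega\,\partial_\eta z$. Hence $R = z$ and $\partial_\eta R = \partial_\eta z - 2\partial_\eta z$ there.

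It follows that $v \in C^1(\Pi)$. Equation \eqref{eq:scalar} holds on both sides of $\Gw$, and thus in $\Pi$ in the sense of distributions. In particular $\Delta v$ is locally bounded, which gives $v \in W^{2,r}_{loc}(\Pi)$.
\end{proof}

\begin{remark}
For Poiseuille flow we have $z = \zeta$, $U = 1 - \eta^2$ and $\omega = 2\eta$, so $R = \xi + i/\eta$. Thus $R$ maps the upper half of the fluid onto the solid above it. Lemma \ref{lem:inj} will show that this is true in general.
\end{remark}

The first use of the reflection is regularity.

\begin{lemma}
\label{lem:reg}
For $j = 1,2$ let $\sigma_j \in \Pos^k(m,M)$ and let $(z_j, U_j) \in \Nul(\sigma_j)$ have flux $Q$. Denote differences by $\delta z = z_1 - z_2$ and so on. Then, with $C = C(k, \alpha, Q, m, M)$,
\begin{align}
\label{eq:reg1}
 \norm{z_j'}_{k,\alpha} + \norm{U_j}_{k,\alpha} &\leq C, \\
\label{eq:reg2}
 \norm{\delta z'}_{k,\alpha} + \norm{\delta U}_{k,\alpha} &\leq C \big(\norm{\delta z'}_\infty + \norm{\delta U}_\infty + \norm{\delta\sigma}_{k,\alpha}\big).
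\end{align}
\end{lemma}
\begin{proof}
By translation and symmetry it suffices to estimate on $\{|\xi| \leq 1,\ 0 \leq \eta \leq 1\}$. We begin with \eqref{eq:reg1} and drop the index. The mean of $z$ over the unit disc is $z(0) = 0$. So Lemma \ref{lem:flux} and the Poincar\'e inequality bound $z$, $U$ and $Z$ in $L^2(\Omega_0 \cap \{|\xi| < 2\})$. Since $z$ and $Z$ are harmonic, all their derivatives are bounded on compact subsets of this rectangle.

Near the wall we use $v$. By \eqref{eq:omega}, on $\{|\xi| < 2,\ \frac14 < \eta < \frac74\}$ the function $v$ is bounded in $L^2$ and $b$ is bounded in $L^\infty$. Theorem \ref{thm:drift} bounds $v$ in $C^{1,\alpha}$ on smaller rectangles. By \eqref{eq:R},
\[
 \Delta(R \pm z) = -2\nabla\log\omega \cdot \nabla R \quad \mbox{in $\Omega_0^+$}, \qquad R - z = 0, \quad \partial_\eta(R + z) = 0 \quad \mbox{on $\Gw$}.
\]
These are a Dirichlet and a Neumann problem, and $\nabla\log\omega$ is bounded in $C^{k-1,\alpha}$ for $\eta \geq \frac14$. Applying Theorem \ref{thm:laplace} $k$ times bounds $z$ and $R$ in $C^{k+1,\alpha}$ up to the wall. With $2iU = \omega(R - z) = Z - \omega z$ we get \eqref{eq:reg1}.

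For \eqref{eq:reg2} we apply the same steps to $\delta z$, $\delta Z$ and $\delta v$. On the rectangles above, their sup norms are bounded by the right hand side of \eqref{eq:reg2}. The first two are harmonic, and the conditions on $\Gw$ are unchanged. If $b^{(j)}$ and $v^{(j)}$ belong to the $j$-th solution, then
\[
 \Delta\,\delta v + b^{(1)} \cdot \nabla\delta v = -\delta b \cdot \nabla v^{(2)}.
\]
The new term vanishes for $\eta < 1$. For $1 < \eta < \frac74$ its $C^{k-1,\alpha}$-norm is at most $C\norm{\delta\sigma}_{k,\alpha}$ by \eqref{eq:reg1}. The same estimates therefore give \eqref{eq:reg2}.
\end{proof}

By homogeneity, \eqref{eq:reg1} applies to every value of the flux. The Arzel\`a--Ascoli theorem now gives:

\begin{lemma}
\label{lem:compact}
Let $\sigma_n \in \Pos^k(m,M)$, and let $(z_n, U_n) \in \Nul(\sigma_n)$ all have the same flux. Along a subsequence, $\sigma_n \to \sigma \in \Pos^k(m,M)$ locally uniformly and $(z_n, U_n) \to (z,U)$ in $C^1_{loc}(\Ob)$. The limit lies in $\Nul(\sigma)$ and has the same flux.
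\end{lemma}

\subsection{Existence and Uniqueness for the Linear Problem}
We call $(z,U) \in \Nul(\sigma)$ \emph{positive} if it is nonzero and $Y \geq 0$ on $\Gw$. By Lemma \ref{lem:flux}, a limit of positive solutions in Lemma \ref{lem:compact} is again positive.

\begin{lemma}
\label{lem:positive}
For every positive solution there is $c > 0$ such that
\[
 Y \geq c\eta \quad \mbox{in $\Omega_0^+$}, \qquad z' \geq c \quad \mbox{on $\R$}, \qquad \Im Z \geq c \quad \mbox{in $\Omega_0$}.
\]
\end{lemma}
\begin{proof}
The harmonic functions $Y$ and $\Im Z = \omega Y + 2\Re U$ are bounded. We have $Y = 0$ on $\R$ and $\Im Z = \omega Y \geq 0$ on both walls. The maximum principle gives $Y > 0$ in $\Omega_0^+$ and $\Im Z \geq 0$ in $\Omega_0$. Hence $v_2 \geq 0$ in $\Pi$. A zero of $Y$ on $\Gw$ would be an interior minimum of $v_2 \in C^1(\Pi)$. Then $\partial_\eta Y = 0$ at this point, which contradicts Hopf's lemma. So $Y > 0$ on $\Gw$.

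The same is true for every limit of translates, so Lemma \ref{lem:compact} gives $\inf_{\Gw} Y > 0$. The three bounds follow from the maximum principle and from $z' = \partial_\eta Y$ on $\R$.
\end{proof}

\begin{lemma}
\label{lem:periodic}
If $\sigma > 0$ is smooth and $T$-periodic, then $\Nul(\sigma)$ contains a positive solution.
\end{lemma}
\begin{proof}
For a real $T$-periodic function $\phi$ on $\Gw$, let $\Lambda_e\phi$ and $\Lambda_o\phi$ be the derivatives $\partial_\eta$ on $\Gw$ of its even and of its odd periodic harmonic extension to $\Omega_0$. These operators are the Fourier multipliers $\kappa\tanh\kappa$ and $\kappa\coth\kappa$. Consider the operator $P$ and its adjoint,
\begin{align*}
 P\phi &= \sigma\Lambda_e\phi + \Lambda_o(\sigma\phi) - \phi\,\Lambda_o\sigma, \\
 P^\top y &= \Lambda_e(\sigma y) + \sigma\Lambda_o y - y\,\Lambda_o\sigma.
\end{align*}
Both have the principal symbol $2\sigma|\kappa|$, so Theorem \ref{thm:fredholm} applies.

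Clearly $P1 = 0$. We claim that $P\phi < 0$ at each minimum point of a nonconstant smooth $\phi$. Indeed, we may assume that the minimum is zero. Then at this point $\Lambda_e\phi < 0$ by Hopf's lemma, and $\Lambda_o(\sigma\phi) \leq 0$. It follows that $\ker P$ consists of the constants, and that the image of $P$ contains no strictly positive function. Hence $\ker P^\top$ is spanned by one smooth function $y$, and the image of $P$ is $y^\perp$. If $y$ took both signs, then $y^\perp$ would contain a strictly positive smooth function. So we can choose $y \geq 0$.

Let $Y$ be the odd harmonic extension of $y$, and let $z = X + iY$ be holomorphic with $z(0) = 0$. Then $z$ is symmetric and $z(\zeta + T) = z(\zeta) + \ell$, where $\ell = \int_0^T y\,d\xi > 0$. Let $U$ be the periodic solution of
\[
 \Delta U = 2iz'\,\bar\partial\omega \quad \mbox{in $\Omega_0$}, \qquad U = 0 \quad \mbox{on $\Gamma_0$}.
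\]
Then $U$ is smooth and symmetric, and $Z = \omega z + 2iU$ is harmonic. The function
\[
 E := 2\partial U - i\omega z'
\]
is holomorphic, symmetric and periodic. It remains to show that $E = 0$.

The function $\Im Z$ is the even periodic harmonic extension of $\sigma y$. On $\Gw$ this gives
\[
 \Lambda_e(\sigma y) = y\,\Lambda_o\sigma + \sigma\Lambda_o y + 2\partial_\eta\Re U.
\]
There we also have $E = -i\partial_\eta U - \sigma\,\partial_\eta z$, so that
\[
 0 = P^\top y = 2\sigma\,\partial_\eta Y + 2\partial_\eta\Re U = -2\Im E.
\]
By symmetry $\Im E$ vanishes on both walls. Hence $E$ is a real constant. In place of \eqref{eq:form} we now have
\[
 d(\bar U\,dz) = \big(\omega|z'|^2 + iEz'\big)\,d\xi \wedge d\eta.
\]
The left hand side has integral zero over a period cell. Taking imaginary parts gives $2\ell E = 0$.
\end{proof}

\begin{lemma}
\label{lem:dim}
For every $\sigma \in \Pos^k$ the space $\Nul(\sigma)$ is one dimensional and is spanned by a positive solution.
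\end{lemma}
\begin{proof}
Let $m = \inf\sigma$, and let $\rho$ be a smooth cutoff function with values in $[0,1]$, supported in $(-2,2)$ and equal to one on $[-1,1]$. We extend $m + \rho(\xi/n)(\sigma(\xi) - m)$ periodically from $[-2n, 2n]$ and mollify it at scale $1/n$. This gives smooth periodic functions $\sigma_n \in \Pos^k(m,M)$, with $M$ independent of $n$, which converge locally uniformly to $\sigma$. We scale the solutions of Lemma \ref{lem:periodic} to flux $Q$. Lemma \ref{lem:compact} then yields a positive solution $(z,U) \in \Nul(\sigma)$.

Let $(\tilde z, \tilde U)$ be any element of $\Nul(\sigma)$. By Lemma \ref{lem:positive} the number $\lambda = \inf_{\Gw} \tilde Y/Y$ is finite. Since $Y$ is bounded, $\tilde Y - \lambda Y$ has infimum zero on $\Gw$. If $(\tilde z, \tilde U) - \lambda(z,U)$ were nonzero, it would be a positive solution which violates Lemma \ref{lem:positive}.
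\end{proof}

We denote the unique positive solution with flux $Q$ by $(z_\sigma, U_\sigma)$. It does not depend on $k$. Uniqueness and Lemma \ref{lem:compact} give, for sequences in $\Pos^k(m,M)$,
\begin{align}
\label{eq:cont}
 \sigma_n \to \sigma \mbox{ locally uniformly} \quad\Longrightarrow\quad (z_{\sigma_n}, U_{\sigma_n}) \to (z_\sigma, U_\sigma) \mbox{ in $C^1_{loc}(\Ob)$}.
\end{align}

\subsection{Injectivity}
We now show that $z_\sigma$ describes a channel. Let $(z,U) = (z_\sigma, U_\sigma)$, and let $v$ be given by \eqref{eq:v}. Since $\Im U$ vanishes on $\R$ and has bounded gradient, the function $\Re R - X = -2\Im U/\omega$ is bounded. Together with Lemma \ref{lem:positive} and \eqref{eq:omega}, this gives constants $c, C > 0$ with
\begin{align}
\label{eq:bounds}
\begin{aligned}
 &|v_1(\xi + i\eta) - z(\xi)| \leq C, \quad z'(\xi) \geq c \qquad &&\mbox{for $0 \leq \eta < 2$} \\
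 &c\eta \leq v_2 \leq C\eta \qquad &&\mbox{for $0 \leq \eta \leq 1$} \\
 &c \leq (2 - \eta)\,v_2 \leq C \qquad &&\mbox{for $1 \leq \eta < 2$}.
\end{aligned}
\end{align}
In particular, $v$ is a proper map from $\Pi$ to the upper half plane. Each nontrivial real combination of $v_1$ and $v_2$ is a nonconstant solution of \eqref{eq:scalar}.

\begin{lemma}
\label{lem:connected}
Let $\varphi = v_1 + \gamma v_2 - d$ with $\gamma \neq 0$ and $d \in \R$. Extend $\varphi$ continuously to a map $\bar\Pi \to [-\infty, \infty]$, which is infinite with the sign of $\gamma$ on $\eta = 2$. Then the subsets $\{\varphi > 0\}$ and $\{\varphi < 0\}$ of $\bar\Pi$ are connected.
\end{lemma}
\begin{proof}
By \eqref{eq:bounds} we can choose $N$ such that $\pm(v_1 - d) > |\gamma|\sup|Y|$ for $\pm\xi \geq N$. Then
\[
 \pm\varphi > 0 \qquad \mbox{on } F_\pm := \{\pm\xi \geq N,\ 0 \leq \eta \leq 1\}.
\]
The component of $\{\varphi > 0\}$ which contains $F_+$ also contains all points of $\partial\Pi$ with $\varphi > 0$. Indeed, on $\eta = 0$ these points form a half line which meets $F_+$. On $\eta = 2$ there are none if $\gamma < 0$. If $\gamma > 0$, they form the whole line, which is joined to $F_+$ through the set $\{\xi \geq N\} \subset \{\varphi > 0\}$.

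Suppose that there is another component $O$. Then $O$ is an open subset of $\Pi$, it does not meet $F_\pm$, and $\varphi = 0$ on $\partial O$. In particular, $\varphi$ is finite on $\bar O$. Let $a \geq 0$ be the maximum of $\varphi$ on the compact set $\bar O \cap \{|\xi| \leq N\}$, with $a = 0$ if this set is empty.

The set $O' = O \cap \{|\xi| > N\}$ lies in $\{1 < \eta < 2\}$. There the function
\[
 f := \omega^*(\varphi - a) = \big(\Re Z + \gamma\Im Z - (d + a)\,\omega\big)^*
\]
is harmonic and grows at most linearly, and $f \leq 0$ on $\partial O'$. We apply the maximum principle to $f - \varepsilon\cosh\xi\,\cos(\eta - 1)$ and let $\varepsilon \to 0$. This gives $f \leq 0$ in $O'$, so $\varphi \leq a$ in all of $O$. Hence $a > 0$, and $\varphi$ has a local maximum at a point of $O$. This contradicts Lemma \ref{lem:local}.

The set $\{\varphi < 0\}$ is treated in the same way, with the two ends of the strip exchanged.
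\end{proof}

\begin{lemma}
\label{lem:inj}
The map $v$ is a $C^1$-diffeomorphism from $\Pi$ onto the upper half plane, and $z_\sigma \in \D^k$.
\end{lemma}
\begin{proof}
Suppose that $\beta v_1 + \gamma v_2$ has a critical point for some real pair $(\beta, \gamma) \neq 0$. By Lemma \ref{lem:local}, its gradient has nonzero winding number along a small circle. This persists under small changes of $(\beta, \gamma)$. So we may assume that $\beta\gamma \neq 0$, and then that $\beta = 1$. Call the critical point $\zeta_0$, and choose $d$ such that $\varphi = v_1 + \gamma v_2 - d$ vanishes there.

By Lemma \ref{lem:local} there are four segments starting at $\zeta_0$ on which $\varphi$ has, in cyclic order, the signs $+,-,+,-$. By Lemma \ref{lem:connected} we can join the two positive segments by a simple polygonal arc in $\{\varphi > 0\}$ which meets them only in its end points. This gives a Jordan curve in $\{\varphi \geq 0\}$ which coincides with the positive segments near $\zeta_0$. It separates the two negative segments. This is impossible, because $\{\varphi < 0\}$ is connected.

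Hence the Jacobian of $v$ has no zeros. A proper local diffeomorphism is a covering map, and the half plane is simply connected. So $v$ is a diffeomorphism.

In particular, $z$ maps $\{0 < \eta \leq 1\}$ injectively into the upper half plane, with $z' \neq 0$. On $\R$ it is real with $z' \geq c$. By symmetry, $z$ is injective on $\Ob$ and $z'$ has no zeros in $\Ob$. The same holds for every limit of translates, so Lemma \ref{lem:compact} gives $\inf|z'| > 0$. The regularity of $z'$ was shown in \eqref{eq:reg1}.
\end{proof}

\subsection{Exact Controllability}
We can now prove the main result of this section.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\sigma \in \Pos^k$. By Lemma \ref{lem:inj} we have $z_\sigma \in \D^k$. By \eqref{eq:flow}, $U_\sigma \circ z_\sigma^{-1}$ is a Stokes flow with flux $Q$ and pulled-back vorticity $\omega$. Thus $z_\sigma \in \D^k_+$ and $\So(z_\sigma) = \sigma$.

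Conversely, let $\So(z) = \sigma$, and let $U$ be the pulled-back velocity. By Lemma \ref{lem:direct} we have $(z,U) \in \Nul(\sigma)$, so $(z,U) = \lambda(z_\sigma, U_\sigma)$ by Lemma \ref{lem:dim}. The flux gives $\lambda^2 = 1$, and $z'(0) > 0$ gives $\lambda = 1$. Hence $\So$ is a bijection.

For the Lipschitz bound we show, in the notation of Lemma \ref{lem:reg}, that the positive solutions with flux $Q$ satisfy
\begin{align}
\label{eq:lip}
 \norm{\delta z'}_{k,\alpha} + \norm{\delta U}_{k,\alpha} \leq C\norm{\delta\sigma}_{k,\alpha}.
\end{align}
Suppose that this fails. By \eqref{eq:reg2} there are then $\sigma_{1,n}, \sigma_{2,n} \in \Pos^k(m,M)$ with
\[
 d_n := \norm{\delta z_n'}_\infty + \norm{\delta U_n}_\infty > n\norm{\delta\sigma_n}_{k,\alpha}.
\]
After a translation, $|\delta z_n'| + |\delta U_n| \geq d_n/4$ at some point with $\xi = 0$. The numbers $d_n$ are bounded by \eqref{eq:reg1}. So along a subsequence both targets converge locally uniformly to the same $\sigma$, and by \eqref{eq:cont} both solutions converge to $(z_\sigma, U_\sigma)$. By \eqref{eq:reg2}, a further subsequence of $(\delta z_n, \delta U_n)/d_n$ converges in $C^1_{loc}(\Ob)$ to a nonzero pair $(\dot z, \dot U)$ with $\dot z', \dot U \in C_b^{k,\alpha}(\Ob)$. Subtracting the equations and the fluxes gives
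\[
 2\partial\,\delta U_n = i\omega_{1,n}\,\delta z_n' + i\,\delta\omega_n\, z_{2,n}', \qquad q(\delta z_n, U_{1,n}) + q(z_{2,n}, \delta U_n) = 0,
\]
where $q$ is evaluated at $\xi = 0$. We divide by $d_n$ and pass to the limit. The first identity shows that $(\dot z, \dot U) \in \Nul(\sigma)$, so $(\dot z, \dot U) = \lambda(z_\sigma, U_\sigma)$. The second gives $2\lambda Q = 0$. This is a contradiction.
\end{proof}

The next corollary describes the ends of the channel, gives channels of finite length, and returns to the linearized problem.

\begin{corollary}
\label{cor:further}
Let $\sigma \in \Pos^k$ and $(z,U) = (z_\sigma, U_\sigma)$.
\begin{enumerate}
\item If $\sigma(\xi) \to \sigma_\infty$ at one end, then $z' \to a := \sqrt{3Q/(2\sigma_\infty)}$ and $U \to \frac{3Q}{4a}(1 - \eta^2)$ at this end.
\item If $\sigma$ is even and $2T$-periodic, then the cross sections $\xi = 0$ and $\xi = T$ are mapped to vertical segments. On each of them the velocity is normal and the pressure is constant.
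\item Let $\dot\sigma \in C_b^{k,\alpha}(\R)$ be real, with bounded odd harmonic extension $\dot\omega$. There is exactly one symmetric pair $(\dot z, \dot U)$, with $\dot z$ holomorphic, $\dot z(0) = 0$ and $\dot z', \dot U \in C_b^{k,\alpha}(\Ob)$, which solves the linearized problem
\[
 2\partial\dot U = i\omega\dot z' + i\dot\omega z', \qquad \dot U|_{\Gamma_0} = 0, \qquad q(\dot z, U) + q(z, \dot U) = 0.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The pair $(a\zeta, \frac{3Q}{4a}(1 - \eta^2))$ is the positive solution with flux $Q$ for the constant target $\sigma_\infty$. So the first claim is \eqref{eq:cont} applied to translates.

If $\sigma$ is even, uniqueness gives $z(-\zeta) = -z(\zeta)$ and $U(-\zeta) = U(\zeta)$. With the symmetry, this yields $X = \Im U = 0$ on $\xi = 0$. Moreover, $\partial_\xi\omega = 0$ there, so the pressure, a harmonic conjugate of $\omega$ up to sign, is constant on this cross section. The same argument applies to $\sigma(\cdot + T)$.

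For the third claim, the difference quotients of the solutions for $\sigma + \varepsilon\dot\sigma$ are bounded by \eqref{eq:lip}. A subsequence converges in $C^1_{loc}(\Ob)$ to a solution. Two solutions differ by $\lambda(z,U)$, and the flux condition gives $\lambda = 0$.
\end{proof}

Thus the linearized problem in the conformal parametrization is exactly controllable, with no exceptional subspace. Finally, we show that arbitrary positive targets cannot be prescribed on the two walls independently.

\begin{proposition}
\label{prop:asym}
Drop the symmetry from Definition \ref{def:channels}, and let $\sigma_+ \neq \sigma_-$ be positive constants. Then no channel carries a Stokes flow with vorticity $\sigma_+$ on the upper wall and $-\sigma_-$ on the lower wall.
\end{proposition}
\begin{proof}
For such a flow $\omega = c(\eta - \eta_0)$ with $c > 0$ and $0 < |\eta_0| < 1$. We take the Fourier transform of \eqref{eq:flow} in $\xi$ in the sense of distributions. With $w = z'|_\R$ this gives $\partial_\eta(e^{-\kappa\eta}\hat U) = -\omega e^{-2\kappa\eta}\hat w$. Since $U$ vanishes on both walls,
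\[
 \mu\hat w = 0, \qquad \mu(\kappa) := \int_{-1}^1 (\eta - \eta_0)\, e^{-2\kappa(\eta - \eta_0)} \,d\eta.
\]
We have $\mu' < 0$, $\mu(\pm\infty) = \mp\infty$ and $\mu(0) \neq 0$. So $\mu$ has exactly one zero $\kappa_0$, which is simple and nonzero. Hence $z'$ is a multiple of $e^{i\kappa_0\zeta}$. Then $z$ is periodic and not injective.
\end{proof}

\section{Targets on the Physical Wall}
\label{sec:phys}

\subsection{Problem Statement}
In applications one may want to prescribe the stress as a function of the axial position, or of the distance along the wall. The target on the reference wall then depends on the unknown channel. For $z \in \D^k$ we collect position and arc length in
\[
 \Phi_z(\xi) := \Big(X(\xi + i),\ Y(\xi + i),\ \int_0^\xi |z'(t + i)| \,dt\Big) \in \R^3.
\]

\begin{theorem}
\label{thm:phys}
Let $\sigma_d \in C_b^{k,\alpha}(\R^3)$ with $\inf\sigma_d > 0$. Then there is $z \in \D^k_+$ with $\So(z) = \sigma_d \circ \Phi_z$. That is, at the point $(x,y)$ of the upper wall with signed arc length $s$, the wall shear stress equals $\sigma_d(x,y,s)$.
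\end{theorem}

We do not claim uniqueness here. In this section $m = \inf\sigma_d$ and $M = \sup\sigma_d$, and $D_r$ denotes a disc of radius $r$ around a point of $\Gw$.

\subsection{A Uniform Modulus of Continuity}
For a fixed point argument we need an estimate which does not involve derivatives of $\sigma$.

\begin{lemma}
\label{lem:modulus}
Let $\sigma \in \Pos^1$ with $m \leq \sigma \leq M$, and let $v$ be the continuation \eqref{eq:v} of $z_\sigma$. Then, with $C = C(Q, m, M)$,
\[
 \osc_{D_r} v \leq \frac{C}{\sqrt{\log(1/r)}} \qquad \mbox{for $0 < r \leq \tfrac1{16}$}.
\]
\end{lemma}
\begin{proof}
Let $\rho$ be a cutoff function which is supported in $D_{1/2}$ and equals one on $D_{1/4}$. We test \eqref{eq:R} with $\rho^2\,\overline{(R - z)}$, which vanishes on the wall. In $D_{1/2} \cap \Omega_0$ we have $m/2 \leq \omega \leq M$ and $|R - z| = 2|U|/\omega$. Therefore
\[
 \int_{D_{1/4} \cap \Omega_0} |\nabla R|^2 \leq C\int_{D_{1/2} \cap \Omega_0} \big(|z'|^2 + |U|^2\big),
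\]
and Lemma \ref{lem:flux} gives $\int_{D_{1/4}} |\nabla v|^2 \leq C$.

We conclude by Lebesgue's classical argument. By Lemma \ref{lem:local} the components $v_j$ have no local extrema. For $r < t < \frac14$ this implies
\[
 \big(\osc_{D_r} v_j\big)^2 \leq \big(\osc_{\partial D_t} v_j\big)^2 \leq 2\pi t\int_{\partial D_t} |\nabla v_j|^2.
\]
We divide by $t$ and integrate from $r$ to $\frac14$.
\end{proof}

For $L \geq 16$ define
\[
 \mathcal{K}_L := \{\sigma \in C_b^{1,\alpha}(\R);\ m \leq \sigma \leq M,\ |\sigma'| \leq L,\ [\sigma']_\alpha \leq L^{1+\alpha}\},
\]
where $[\,\cdot\,]_\alpha$ is the H\"older seminorm. Put $\varepsilon_L = (\log L)^{-1/2}$.

\begin{lemma}
\label{lem:gain}
For $\sigma \in \mathcal{K}_L$ the function $w = z_\sigma'(\cdot + i)$ satisfies
\[
 |w| \leq C\varepsilon_L L, \qquad [w]_\alpha \leq C\varepsilon_L L^{1+\alpha},
\]
where $C = C(\alpha, Q, m, M)$.
\end{lemma}
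\begin{proof}
We magnify by the factor $L$ around a point of $\Gw$. The rescaled boundary values of $\omega$ have $C^{1,\alpha}$-norm at most $M + 2$. Theorem \ref{thm:laplace} and \eqref{eq:omega} give $|b| \leq CL$ in $D_{1/L}$. Hence the rescaled equation \eqref{eq:scalar} has a drift on the unit disc which is bounded independently of $L$. We apply Theorem \ref{thm:drift} to $v$ minus its value at the center, and use Lemma \ref{lem:modulus}. This gives
\[
 L^{-1}\sup_{D_{1/(2L)}}|\nabla v| + L^{-1-\alpha}\,[\nabla v]_{\alpha, D_{1/(2L)}} \leq C\varepsilon_L.
\]
For wall points at distance at least $1/(2L)$, the H\"older bound follows from the bound for $|w|$.
\end{proof}

\subsection{Exact Controllability}

\begin{proof}[Proof of Theorem \ref{thm:phys}]
For $\sigma \in \mathcal{K}_L$ define $\mathcal{T}\sigma := \sigma_d \circ \Phi$ with $\Phi = \Phi_{z_\sigma}$. Then $m \leq \mathcal{T}\sigma \leq M$. Since $\Phi' = (\Re w, \Im w, |w|)$, the chain rule and Lemma \ref{lem:gain} give
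\begin{align*}
 |(\mathcal{T}\sigma)'| &\leq C\norm{\Phi'}_\infty \leq C\varepsilon_L L, \\
 [(\mathcal{T}\sigma)']_\alpha &\leq C\big([\Phi']_\alpha + \norm{\Phi'}_\infty^{1+\alpha}\big) \leq C\varepsilon_L L^{1+\alpha}.
\end{align*}
The constant depends on $\sigma_d$, $\alpha$ and $Q$, but not on $L$. We fix $L$ so large that $C\varepsilon_L \leq 1$. Then $\mathcal{T}$ maps $\mathcal{K}_L$ into itself.

The set $\mathcal{K}_L$ is nonempty, convex and compact for locally uniform convergence, and $\mathcal{T}$ is continuous by \eqref{eq:cont}. Theorem \ref{thm:fixed} gives a fixed point $\sigma$. By Theorem \ref{thm:main} we have $z_\sigma \in \D^1_+$ and $\So(z_\sigma) = \sigma = \sigma_d \circ \Phi$.

Finally, let $\sigma \in \Pos^j$ for some $j < k$. Then $z_\sigma \in \D^j$. Since $\inf|w| > 0$, we get $\Phi' \in C_b^{j,\alpha}$, and so $\sigma \in \Pos^{j+1}$. By induction $\sigma \in \Pos^k$ and $z_\sigma \in \D^k_+$.
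\end{proof}

\section{Conclusion}
For Stokes flow with given flux in infinite symmetric plane channels, every uniformly positive profile in $C_b^{1,\alpha}$ is exactly reachable. In the conformal parametrization the design problem is well-posed: the channel exists, is unique and depends locally Lipschitz continuously on the target. For smooth periodic targets its wall is determined by the null function of the explicit operator $P^\top$, so no shape optimization is needed. For targets given in arc length or position we have shown existence.

Proposition \ref{prop:asym} shows that the result does not extend to independent targets on the two walls. We have not treated profiles which change sign, inertia, or bounded domains with fixed inflow data. In particular, we do not decide whether the exceptional subspace of \cite{LPF17}, which belongs to normal deformations of such domains, is trivial.

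\appendix
\section{Elliptic Equations and Fixed Points}
\label{sec:app}
We state the standard results in the form in which they are used above.

\begin{theorem}[Laplace Equation, see {\cite[Chapters 2--6 and Section 8.11]{GT01}}]
\label{thm:laplace}
A bounded harmonic function on a strip, continuous up to the boundary, lies between the infimum and the supremum of its boundary values. Further, let $B^+$ be a half disc with flat side $I$, and let $j \geq 1$.
\begin{enumerate}
\item If $w$ is harmonic in $B^+$ and continuous on its closure, then its $C^{j,\alpha}$-norm on a smaller concentric half disc is at most $C(\norm{w}_\infty + \norm{w|_I}_{j,\alpha})$.
\item If $w \in C^1(\bar B^+)$ satisfies $w = 0$ on $I$, or has vanishing normal derivative on $I$, then its $C^{j+1,\alpha}$-norm on a smaller concentric half disc is at most $C(\norm{w}_\infty + \norm{\Delta w}_{j-1,\alpha})$.
\end{enumerate}
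\end{theorem}

\begin{theorem}[Bounded Drift, see {\cite[Theorems 9.11 and 9.20]{GT01}}]
\label{thm:drift}
Let $G' \Subset G \subset \C$ be bounded domains and let $b, f \in L^\infty(G)$. If $\varphi \in W^{2,r}_{loc}(G)$ for all $r < \infty$ and $\Delta\varphi + b \cdot \nabla\varphi = f$, then
\[
 \norm{\varphi}_{C^{1,\alpha}(G')} \leq C\big(\norm{\varphi}_{L^2(G)} + \norm{f}_{L^\infty(G)}\big),
\]
where $C$ depends only on $G$, $G'$, $\alpha$ and $\norm{b}_\infty$.
\end{theorem}

\begin{theorem}[Similarity Principle, see {\cite[Chapter III]{Vek62}}]
\label{thm:similar}
Let $w \in W^{1,r}_{loc}$ with $r > 2$ satisfy $|\bar\partial w| \leq C|w|$ in a disc. Then $w = e^s g$ with $s$ continuous and $g$ holomorphic.
\end{theorem}

The following consequence is classical as well.

\begin{lemma}
\label{lem:local}
Let $b$ be locally bounded in a plane domain, and let $\varphi \in W^{2,r}_{loc}$ with $r > 2$ be a nonconstant real solution of $\Delta\varphi + b \cdot \nabla\varphi = 0$. Then $\varphi$ has no local extrema. Each critical point $\zeta_0$ is isolated, and $\nabla\varphi$ has nonzero winding number around it. Moreover, there are four segments starting at $\zeta_0$ on which $\varphi - \varphi(\zeta_0)$ has alternating strict signs away from $\zeta_0$.
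\end{lemma}
\begin{proof}
Theorem \ref{thm:similar} applies locally to $\partial\varphi$. Since the domain is connected, $\partial\varphi$ does not vanish on any open set. So near any point $\zeta_0$ we have $\partial\varphi = a(\zeta - \zeta_0)^n(1 + o(1))$ with $a \neq 0$ and $n \geq 0$, where $n \geq 1$ at a critical point. Integration along rays gives
\[
 \varphi(\zeta) - \varphi(\zeta_0) = \frac{2}{n+1}\Re\big(a(\zeta - \zeta_0)^{n+1}\big) + o\big(|\zeta - \zeta_0|^{n+1}\big).
\]
All claims follow from these two expansions.
\end{proof}

\begin{theorem}[Fredholm Alternative, see {\cite[Section 8]{Shu01}}]
\label{thm:fredholm}
Let $P$ be a classical elliptic pseudodifferential operator on the circle with real principal symbol, and let $P^\top$ be its adjoint. Then $\ker P$ and $\ker P^\top$ consist of smooth functions and have the same finite dimension. For smooth $f$, the equation $P\phi = f$ has a smooth solution if and only if $f \perp \ker P^\top$.
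\end{theorem}

\begin{theorem}[Schauder--Tychonoff, see {\cite[Section V.10]{DS58}}]
\label{thm:fixed}
Every continuous map of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.
\end{theorem}

\end{document}
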